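# The parameter space of an infinitely wide Bayesian neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact posterior of a Bayesian neural network (BNN) is known to converge in *function space* as the layers become wide. No matching limit has been available in *parameter space*. Hron et al. (2020) found that the coordinatewise limit of the weights forgets the data, and left open whether an infinitely wide BNN has parameters which determine its function. We show that it does. Once networks that differ by a permutation of hidden units are identified, weight space with its Gaussian prior and Euclidean distance converges to an explicit Gaussian space. This space has one coordinate of variance $1/k$ for each connected graph of $k$ weights. The convergence covers *all* Lipschitz statistics of the weights. Its rate does not depend on the architecture, depth or input dimension, and is sharp up to a factor $\sqrt{\log\log n}$ at width $n$. The forward map and the exact posterior have limits in the same space. For fully connected networks the limit is a Bayesian linear model, whose prior gives the Gaussian process kernel and whose metric gives the neural tangent kernel.

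## 1 Introduction

A fully connected network (FCN) with hidden widths $d^1,\dots,d^L$ and nonlinearity $\phi$ computes $f_\theta=f^{L+1}$ through

$$
f^1(x)=\frac{\sigma_w}{\sqrt{d^0}}W^1x+\sigma_b b^1,\qquad
f^{l+1}(x)=\frac{\sigma_w}{\sqrt{d^l}}W^{l+1}\phi(f^l(x))+\sigma_b b^{l+1}. \tag{1}
$$

In this parametrisation the vector $\theta\in\mathbb R^p$ of all weights, biases included, has prior $P=\mathcal N(0,I_p)$. A dataset $D$ with inputs $\mathcal X$ and likelihood $\ell$ gives the posterior

$$
\mathrm dP_D\propto \ell(f_\theta(\mathcal X))\,\mathrm dP .
$$

As the widths grow, the prior law of $f_\theta$ tends to the neural network Gaussian process (NNGP) (Neal, 1996; Matthews et al., 2018; Lee et al., 2018). Hron et al. (2020) proved that the posterior law of $f_\theta$ then tends to the corresponding posterior.

They also looked for a limit of $P_D$ itself (their section 4 and appendix A). Since $p$ grows, they embedded the weights in $\mathbb R^{\mathbb N}$. The resulting limit is the prior, except for the top-layer bias. They asked for a map $\gamma$ from limiting parameters to functions which produces the correct function space posterior for every dataset, and found no natural one.

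Later work compares the posterior with a Gaussian at each finite width. For Gaussian likelihoods, Hron et al. (2022) gave a data-dependent change of variables which brings $P_D$ close to $P$ in Kullback–Leibler (KL) divergence. For classifiers with bounded smooth activations, Tiwary et al. (2026) bounded the posterior Poincaré constant by that of the prior plus a vanishing term. These results live on spaces of growing dimension, and supply neither a limit space nor a map $\gamma$.

We construct both. The construction identifies networks that differ only in the order of their hidden units, and leads to four results:

- Weight space modulo permutations is close to one explicit Gaussian space, both in measure and in geometry (Theorem 1, our main result).
- Networks converge to functions $\gamma$ on this space. For FCNs, $\gamma$ is linear and explicit (Proposition 1, Theorem 2).
- The exact weight posterior converges to the posterior of the model $\gamma$ (Theorem 3).
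- Within any KL ball around the prior, Wasserstein distances modulo permutations can be estimated from a number of samples that does not grow with the width (Corollary 2).

All proofs are in Appendix A.

## 2 Large width behaviour of the prior

The construction uses only the way in which the weights are indexed. A *layout* consists of finitely many hidden layers and finitely many weight arrays. Each array is a scalar, a vector indexed by the units of one hidden layer, or a matrix indexed by pairs of distinct units from two given, possibly equal, hidden layers.

Indices which do not grow, such as input coordinates, filter positions or attention heads, label different arrays. Thus $W^1$ counts as $d^0$ vectors, and the diagonal of a recurrent matrix counts as one. Convolutional, residual, recurrent and attention networks all have layouts. Throughout, $n$ is the smallest hidden width.

Let $\mathfrak S$ be the group which permutes the units within each hidden layer. The distance between networks is

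$$
\bar d(\theta,\theta')=\min_{\pi\in\mathfrak S}|\theta-\pi\theta'|,
$$

where $|\cdot|$ is the Euclidean norm, with no normalisation by dimension.

We call an $\mathfrak S$-invariant function of $\theta$ a *statistic*. Network outputs are statistics. So are the singular values of a weight matrix, and the predictions obtained by running gradient descent from $\theta$. The *energy* of a statistic is

$$
\mathcal E(F)=\int|\nabla F|^2\,\mathrm dP,
$$

summed over components if $F$ is vector-valued. We write $\mathrm{Lip}_n$ for the real 1-Lipschitz statistics, which are exactly the 1-Lipschitz functions for $\bar d$.

**Motifs.** Let $h_k$ be the orthonormal Hermite polynomials, and put $h_\alpha(\theta)=\prod_e h_{\alpha_e}(\theta_e)$ for a multi-index $\alpha$. We draw $\alpha$ as a multigraph on the units it touches. A matrix entry $e$ contributes $\alpha_e$ directed edges, and a vector entry contributes $\alpha_e$ loops, each labelled by its array.

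The *shape* of $\alpha$ is its class under relabelling of the units within layers. Its *size* is $\sum_e\alpha_e$. Shapes are defined without reference to the widths. A *motif* is a connected shape, and each scalar weight is also a motif, of size one and with no vertices.

Let $\mathcal G$ be the set of motifs, and $|G|$ the size of $G\in\mathcal G$. Every shape is a finite multiset $\nu=(\nu_G)$ of motifs, and has size $|\nu|=\sum_G\nu_G|G|$. There are finitely many shapes of each size.

Let $O_\nu$ be the set of multi-indices of shape $\nu$ at the given widths, and define

$$
\chi_\nu=|O_\nu|^{-1/2}\sum_{\alpha\in O_\nu}h_\alpha ,
$$

with $\chi_\nu=0$ if $O_\nu$ is empty. The nonzero $\chi_\nu$ form an orthonormal basis of the square integrable statistics. For example, in a network with two hidden layers, the path from the first input coordinate to the output is a motif $G$ with

$$
\chi_G=(d^1d^2)^{-1/2}\sum_{i,j}W^3_iW^2_{ij}W^1_{j1}.
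$$

**The limit space.** Our parameter space is $\mathbb R^{\mathcal G}$. Gradients and Lipschitz constants refer to the $\ell^2$ norm, and the prior is

$$
Q=\bigotimes_{G\in\mathcal G}\mathcal N\big(0,|G|^{-1}\big).
$$

A network of any width is mapped into this space by

$$
T(\theta)=\big(|G|^{-1/2}\chi_G(\theta)\big)_{G\in\mathcal G}.
$$

No information is lost, since $T(\theta)$ determines $\theta$ up to permutation (Lemma 1). The factor $|G|^{-1/2}$ gives each nonzero coordinate unit energy.

Statistics are carried over as follows. The polynomials $H_\nu(\xi)=\prod_G h_{\nu_G}(|G|^{1/2}\xi_G)$ form an orthonormal basis of $L^2(Q)$. Setting

$$
J\chi_\nu=H_\nu\qquad\text{whenever }\chi_\nu\ne0
$$

therefore defines a linear isometry $J$ from the square integrable statistics into $L^2(Q)$. Asymptotically, $J$ undoes composition with $T$ (Lemma 5).

Finally, let $\mathrm{Lip}_\infty$ be the closure in $L^2(Q)$ of the 1-Lipschitz functions of finitely many coordinates. We write $\mathcal W_1(F,u)$ for the 1-Wasserstein distance between the law of $F$ under $P$ and the law of $u$ under $Q$.

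**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold for every layout and all widths with $n\ge3$.*

*(a) Every $\mathbb R^q$-valued statistic $F$ of finite energy satisfies*

$$
\mathcal W_1(F,JF)\le C\sqrt{\frac{q\,\mathcal E(F)}{\log n}} .
$$

*(b) The Hausdorff distance in $L^2(Q)$ between $J(\mathrm{Lip}_n)$ and $\mathrm{Lip}_\infty$ is at most*

$$
C\sqrt{\frac{\log\log n}{\log n}} .
$$

*(c) Suppose that a narrowest layer has a bias vector and that $n\ge C$. Then some real statistic of unit energy has $\mathcal W_1(F,JF)\ge c/\sqrt{\log n}$, and the distance in (b) is at least $c/\sqrt{\log n}$.*

Part (b) says that the two spaces have nearly the same Lipschitz functions, with the same Lipschitz constants. Part (a) says that corresponding functions have nearly the same joint laws. The logarithmic rate is the price of covering every statistic. For polynomials of fixed degree, the error in (a) is $O(n^{-1/6})$ (Lemma 2).

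The quotient is essential, because the individual weights are $p$ independent 1-Lipschitz functions, which no fixed number of coordinates can describe. Yet the quotient barely changes typical distances. With two hidden layers of width $n$, there are about $n^2$ weights and only $e^{O(n\log n)}$ permutations. By a union bound, two prior samples remain at distance $\bar d=(1+o(1))\sqrt{2p}$.

Comparing spaces through their Lipschitz functions is due to Gromov (1999, chapter 3½). Kazukawa and Shioya (2020) obtained infinite Gaussian products as limits of ellipsoids in this sense. Asymptotic normality of connected graph statistics is classical (Dynkin and Mandelbaum, 1983; Janson and Nowicki, 1991; Janson, 1994), and our Lemma 1 is a version of it. Theorem 1 adds the geometry, and bounds which are uniform over statistics and layouts. The proof of (a) combines Lindeberg's method with hypercontractivity, as in Mossel et al. (2010), and applies them to the operation of splitting a unit in two.

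## 3 Large width behaviour of the forward map

We now fix the layout and a countable set of inputs, and let all widths tend to infinity at arbitrary relative rates. A subscript $n$ marks objects along this sequence. Since each output $f_n(x)$ is a statistic, $Jf_n(x)$ is a function on a space which does not change with the width.

**Assumption 1.** *For every input $x$, the statistic $f_n(x)$ is square integrable, and $Jf_n(x)$ converges in $L^2(Q)$ to a function $\gamma(x)\colon\xi\mapsto\gamma_\xi(x)$.*

By Lemma 5, the assumption implies that for every polynomial $u$,

$$
\|f_n(x)-u\circ T\|_{L^2(P_n)}\to\|\gamma(x)-u\|_{L^2(Q)}.
$$

The output of a finite network can thus be recovered, to any accuracy, from finitely many coordinates of $T(\theta)$ by a formula which does not involve the width. Up to passing to a subsequence, this holds for every architecture whose outputs and mean tangent kernel stay bounded.

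**Proposition 1.** *Suppose that $\sup_n\big(\|f_n(x)\|_2^2+\mathcal E(f_n(x))\big)<\infty$ for every $x$. Then Assumption 1 holds along a subsequence, and $\int|\nabla\gamma(x)|^2\,\mathrm dQ<\infty$ for every $x$. Conversely, every such $\gamma$ is the limit of statistics satisfying this bound.*

In general $\gamma$ is nonlinear, so the function space limit need not be Gaussian.

For FCNs we can compute $\gamma$, and no subsequence is needed. We treat one output; further outputs use disjoint copies of the same motifs. Define a set $\mathcal T^l$ of *trees* among the motifs of an FCN with $l-1$ hidden layers, together with a linear function

$$
\gamma^l_\xi(x)=\sum_{\tau\in\mathcal T^l}\Phi_\tau(x)\,\xi_\tau ,
$$

by the following recursion.

- $\mathcal T^1$ consists of the $d^0+1$ scalar weights of an affine map. The bias has $\Phi=\sigma_b$, and the $j$th input weight has $\Phi(x)=\sigma_wx_j/\sqrt{d^0}$.
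- $\mathcal T^{l+1}$ consists of the output bias, with $\Phi=\sigma_b$, and one motif $[\nu]$ for each finite multiset $\nu$ of members of $\mathcal T^l$, including the empty one. To form $[\nu]$, regard the output unit of $\nu$ as a unit of hidden layer $l$, and add its readout weight. This motif has size $1+|\nu|$, and we set

$$
\Phi_{[\nu]}(x)=\sigma_w\sqrt{1+|\nu|}\int\phi(\gamma^l(x))\,H_\nu\,\mathrm dQ .
$$

**Theorem 2.** *For the FCN (1) with Lipschitz $\phi$, Assumption 1 holds with $\gamma=\gamma^{L+1}$. The NNGP kernel $K$ and the neural tangent kernel $\Theta$ of Jacot et al. (2018) are*

$$
K(x,x')=\sum_{\tau\in\mathcal T^{L+1}}\frac{\Phi_\tau(x)\Phi_\tau(x')}{|\tau|},\qquad
\Theta(x,x')=\sum_{\tau\in\mathcal T^{L+1}}\Phi_\tau(x)\Phi_\tau(x').
$$

The two kernels therefore belong to a single linear model. The first is its prior covariance, and the second is the inner product of its features. They differ only because the limiting prior is not isotropic, even though every finite prior is.

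Hermite expansions of $K$ appear in Daniely et al. (2016), and tree expansions of iterative algorithms in Jones and Pesenti (2024). Avidan et al. (2023) connect the two kernels through Langevin dynamics. In Theorem 2, the coefficients $\xi_\tau$ are limits of explicit polynomials in the actual weights.

## 4 Large width behaviour of the posterior

Theorem 1 already gives a statement about the posterior of a single finite network, of any architecture.

**Corollary 1.** *Let $f(\mathcal X)$ be an $\mathbb R^q$-valued statistic of finite energy. Let $\ell\colon\mathbb R^q\to(0,1]$ be $\Lambda$-Lipschitz with $\Lambda>0$, and put $Z=\int\ell(f(\mathcal X))\,\mathrm dP$. Let $Q'$ be the probability measure with $\mathrm dQ'\propto\ell(Jf(\mathcal X))\,\mathrm dQ$. Then for every $F\in\mathrm{Lip}_n$ and every 1-Lipschitz $\psi\colon\mathbb R\to[-1,1]$,*

$$
\Big|\int\psi(F)\,\mathrm dP_D-\int\psi(JF)\,\mathrm dQ'\Big|
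\le\frac CZ\sqrt{\frac{q\,\big(1+\Lambda^2\mathcal E(f(\mathcal X))\big)}{\log n}},
$$

*where $C$ is an absolute constant.*

Passing to the limit answers the question of Hron et al. (2020), under their conditions on the likelihood.

**Theorem 3.** *Let Assumption 1 hold. Let $D$ be any finite dataset whose likelihood $\ell$ is bounded and continuous, with $Z=\int\ell(\gamma(\mathcal X))\,\mathrm dQ>0$. Define $\mathrm dQ_D=Z^{-1}\ell(\gamma(\mathcal X))\,\mathrm dQ$.*

*(a) If $\theta_n\sim P_{n,D}$ and $\xi\sim Q_D$, then in the product topology*

$$
\big(T(\theta_n),f_{\theta_n}\big)\Rightarrow(\xi,\gamma_\xi).
$$

*In particular, $\gamma$ sends $Q_D$ to the limiting function space posterior.*

*(b) For every $\varepsilon>0$ there are bounded 1-Lipschitz functions $u_1,\dots,u_M$ of finitely many coordinates with the following property for all large $n$. In $L^2(P_{n,D})$, every $F\in\mathrm{Lip}_n$ is within $\varepsilon$ of some $u_i\circ T$ plus a constant, and every $u_i\circ T$ is within $\varepsilon$ of some $F\in\mathrm{Lip}_n$.*

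*(c) $\mathrm{KL}(P_{n,D}\,\|\,P_n)\to\mathrm{KL}(Q_D\,\|\,Q)$.*

The objects $\mathbb R^{\mathcal G}$, $Q$ and $T$ depend only on the layout, and $\gamma$ does not depend on the data. Part (b) is what makes $Q_D$ a limit of the whole weight posterior. It describes every Lipschitz statistic of a posterior sample, including those which cannot be seen in the predictions.

For an FCN with Gaussian noise of variance $\sigma^2$ and targets $\mathcal Y$, the measure $Q_D$ is Gaussian. Write $\Phi_G\in\mathbb R^{|D|}$ for the values of a feature on $\mathcal X$, with $\Phi_G=0$ for $G\notin\mathcal T^{L+1}$, and put $A=(K(\mathcal X,\mathcal X)+\sigma^2I)^{-1}$. Then

$$
\mathbb E\,\xi_G=\frac{\Phi_G^\top A\,\mathcal Y}{|G|},\qquad
\mathrm{Cov}(\xi_G,\xi_{G'})=\frac{\delta_{GG'}}{|G|}-\frac{\Phi_G^\top A\,\Phi_{G'}}{|G||G'|}.
$$

The data are thus stored in the trees, and every other motif keeps its prior. The top-layer bias is the only individual weight which is itself a coordinate. This accounts for its special role in proposition 2 of Hron et al. (2020).

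For an FCN with any log-concave likelihood, including the softmax, $Q_D$ has a log-concave density with respect to $Q$. The limiting posterior therefore has a single basin. This is in the spirit of the conjecture of Entezari et al. (2022), although it makes no claim about straight lines between finite networks.

## 5 Verifying posterior approximations

Estimating a Wasserstein distance from samples generally takes exponentially many samples in the dimension. For weight posteriors, the limit space removes this dependence. Let $\overline{\mathcal W}_1$ be the 1-Wasserstein distance associated with $\bar d$.

**Corollary 2.** *Fix a layout and $\kappa,\varepsilon>0$. There are bounded 1-Lipschitz functions $u_1,\dots,u_M$ of finitely many coordinates such that, for all large $n$,*

$$
\Big|\,\overline{\mathcal W}_1(R,R')-\max_{i\le M}\int u_i\circ T\,\mathrm d(R-R')\Big|\le\varepsilon
$$

*whenever $\mathrm{KL}(R\,\|\,P_n)\le\kappa$ and $\mathrm{KL}(R'\,\|\,P_n)\le\kappa$.*

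*Moreover, in the setting of Theorem 3, any approximate posteriors $R_n$ with $\sup_n\mathrm{KL}(R_n\,\|\,P_n)<\infty$ satisfy*

$$
\overline{\mathcal W}_1(R_n,P_{n,D})\to0\quad\Longleftrightarrow\quad R_n\circ T^{-1}\Rightarrow Q_D .
$$

The exact posteriors satisfy the KL condition. So does any sequence of variational approximations whose evidence lower bound stays bounded below.

Since the $u_i$ are bounded and do not depend on the width, the error of such an approximation can be estimated from a width-independent number of samples. Exact samples are available from the rejection sampler of Hron et al. (2020), whose acceptance probability has a positive limit. We make no claim that $M$ is small.

## 6 Conclusion

An infinitely wide BNN has a parameter space, with one coordinate for each connected pattern of weights. The prior, the Euclidean geometry, the forward map and the exact posterior all have limits there. For FCNs the result is an ordinary Bayesian linear model.

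Our results assume Gaussian priors, and the posterior limit is for a fixed dataset. For general architectures we obtain $\gamma$ along subsequences and do not compute it. Computing it for attention networks is a natural next step.

## A Proofs

Norms $\|\cdot\|_r$ and expectations refer to $P$ or $Q$, as appropriate. The letter $C$ denotes an absolute constant which may change from line to line.

On $\mathbb R^{\mathcal G}$ we give the variable $\xi_G$ degree $|G|$, and again write $\mathcal E(u)=\int|\nabla u|^2\,\mathrm dQ$. Let $N$ denote the operator $\sum_e(\theta_e\partial_e-\partial_e^2)$ on $\mathbb R^p$, and the operator $\sum_G(|G|\xi_G\partial_G-\partial_G^2)$ on $\mathbb R^{\mathcal G}$. Then

$$
N\chi_\nu=|\nu|\chi_\nu,\qquad NH_\nu=|\nu|H_\nu .
$$

Hence $J$ commutes with $N$, and preserves means, degrees and energies. On either space, a function with basis coefficients $\hat F_\nu$ has $\mathcal E(F)=\sum_\nu|\nu||\hat F_\nu|^2$. A shape of size $k$ has at most $2k$ vertices, so every polynomial of degree at most $n/2$ lies in the range of $J$.

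We use two standard facts.

- *Hypercontractivity* (Janson, 1997, chapter 5). A polynomial $B$ of degree at most $k$ in Gaussian variables satisfies $\|B\|_r\le(r-1)^{k/2}\|B\|_2$ for $r\ge2$. By Minkowski's inequality, this also holds for vector-valued $B$.
- *Gaussian concentration.* A centred 1-Lipschitz function $F$ of a Gaussian vector with covariance at most $I$ satisfies $\mathbb Ee^{\lambda F}\le e^{\lambda^2/2}$ for all real $\lambda$.

### A.1 Motifs are asymptotically independent Gaussians

**Lemma 1.** *Fix a layout. As all widths tend to infinity:*

*(i) the mixed moments of $(\chi_G)_{G\in\mathcal G}$ converge to those of independent standard Gaussians;*

*(ii) $\|\chi_\nu-H_\nu\circ T\|_2\to0$ for every shape $\nu$.*

*Moreover, at any fixed widths, $T(\theta)=T(\theta')$ if and only if $\bar d(\theta,\theta')=0$.*

*Proof.* Scalar weights are standard Gaussians independent of all other weights, and they factor out of both $\chi_\nu$ and $H_\nu\circ T$. We may therefore ignore them.

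Suppose $G$ has $v_l(G)$ vertices in layer $l$ and $\mathrm{aut}(G)$ automorphisms. Counting injective labellings gives

$$
|O_G|\sim\frac{\prod_l(d^l)^{v_l(G)}}{\mathrm{aut}(G)},\qquad
|O_\nu|\sim\prod_G\frac{|O_G|^{\nu_G}}{\nu_G!}. \tag{2}
$$

(i) We have

$$
\mathbb E\prod_{r=1}^R\chi_{G_r}
=\prod_r|O_{G_r}|^{-1/2}\sum_{\alpha_1\in O_{G_1},\dots,\alpha_R\in O_{G_R}}\mathbb E\prod_rh_{\alpha_r}.
$$

The summands are bounded independently of the widths. A summand vanishes unless every weight that is used is used by at least two of the $\alpha_r$. In that case every unit that is used is used at least twice, so layer $l$ contains at most $\frac12\sum_rv_l(G_r)$ used units. If some unit is used three or more times, this bound is strict in its layer. By (2), such terms contribute $O(n^{-1/2})$.

In the remaining terms, each used unit belongs to exactly two of the $\alpha_r$. Suppose $\alpha_r$ and $\alpha_s$ share a unit. Every used weight at that unit must belong to both, and hence so must its other endpoint. By connectedness, $\alpha_r$ and $\alpha_s$ have the same support, which no other multi-index meets. Orthonormality then forces $\alpha_r=\alpha_s$.

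The surviving terms thus correspond to pairings of equal motifs, and each pairing contributes $1-o(1)$. This is Wick's formula.

(ii) Suppose $O_\nu$ is nonempty. The statistic $H_\nu\circ T=\prod_Gh_{\nu_G}(\chi_G)$ is a polynomial of degree $|\nu|$. Its monomials of top degree arise by superposing $\nu_G$ copies of each motif $G$. If the copies are vertex-disjoint, the result has shape $\nu$. Otherwise it has fewer vertices.

Each $\beta\in O_\nu$ arises in $\prod_G\nu_G!$ ways, and $h_k$ has leading coefficient $(k!)^{-1/2}$. The coefficient of $h_\beta$ in $H_\nu\circ T$ is therefore $\prod_G(\nu_G!)^{1/2}|O_G|^{-\nu_G/2}$. By (2),

$$
\langle H_\nu\circ T,\chi_\nu\rangle=|O_\nu|^{1/2}\prod_G(\nu_G!)^{1/2}|O_G|^{-\nu_G/2}\to1 .
$$

Since $\|H_\nu\circ T\|_2\to1$ by (i), this proves (ii).

The same expansion shows that $H_\nu\circ T$ is a positive multiple of $\chi_\nu$ plus a combination of other basis elements. Each of these has smaller size, or equal size and fewer vertices. By induction, every $\chi_\nu$ is a polynomial in $T$. Invariant polynomials separate the orbits of a finite group, which gives the last claim. ∎

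### A.2 Splitting units

**Lemma 2.** *An $\mathbb R^q$-valued polynomial statistic $F$ of degree at most $k$ satisfies*

$$
\mathcal W_1(F,JF)\le C\,2^{k/2}n^{-1/6}\sqrt{q\,\mathcal E(F)} .
$$

*Proof.* By scaling we may assume $\mathcal E(F)=1$. Write $F=\sum_\alpha c_\alpha h_\alpha$. For a unit $i$, let $I_i$ be the sum of $|c_\alpha|^2$ over the $\alpha$ which touch $i$.

A multi-index of size $j$ touches at most $2j$ units, so $\sum_iI_i\le2$. By invariance, $I_i$ is constant on each layer, so $I_i\le2/n$. Therefore

$$
\sum_iI_i^{3/2}\le2^{3/2}n^{-1/2}. \tag{3}
$$

Let $\psi\colon\mathbb R^q\to\mathbb R$ be 1-Lipschitz, with third derivatives along unit directions bounded by $M$.

*Step 1: splitting.* Double every width, giving each original unit $i$ a twin $i'$. Consider a polynomial of degree at most $k$ which does not involve $i'$. Write it as $A+B$, where $B$ collects the Hermite terms touching $i$. *Splitting $i$* replaces this polynomial by

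$$
A+\frac{B+B'}{\sqrt2},
$$

where $B'$ is $B$ with $i$ replaced by $i'$.

Condition on the weights which touch neither $i$ nor $i'$. Then $A$ is constant, and $B$ and $B'$ are independent, identically distributed and centred. So $B$ and $(B+B')/\sqrt2$ have the same conditional mean and covariance. By Taylor expansion around $A$ and hypercontractivity, splitting changes the expectation of $\psi$ by at most $\frac13M\,8^{k/2}\|B\|_2^3$.

Splitting one unit preserves the degree, and preserves $I_j$ for every other original unit $j$. Let $SF$ be the result of splitting all original units in turn. By (3),

$$
|\mathbb E\psi(F)-\mathbb E\psi(SF)|\le M\,8^{k/2}n^{-1/2}. \tag{4}
$$

*Step 2: restoring invariance.* Use a tilde for objects at the doubled widths. If $F=\sum_\nu\hat F_\nu\chi_\nu$, put $\tilde F=\sum_\nu\hat F_\nu\tilde\chi_\nu$.

The polynomial $S\chi_\nu$ is the normalised sum of $h_\alpha$ over those $\alpha\in\tilde O_\nu$ which contain no pair of twins. Let $\rho$ be their proportion in $\tilde O_\nu$. Under a uniform relabelling, two given vertices become twins with probability at most $1/n$. Hence $1-\rho\le2|\nu|^2/n$, and

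$$
\|S\chi_\nu-\tilde\chi_\nu\|_2^2=2-2\sqrt\rho\le4|\nu|^2/n .
$$

These differences are orthogonal for different $\nu$, so $\|SF-\tilde F\|_2^2\le4k/n$. Together with (4),

$$
|\mathbb E\psi(F)-\mathbb E\psi(\tilde F)|\le\big(M\,8^{k/2}+2\sqrt k\big)n^{-1/2}.
$$

*Step 3: iteration.* The statistic $\tilde F$ has the same degree and energy as $F$, so we can keep doubling. The errors form a geometric series. By Lemma 1, the successive statistics converge in law to $JF$, and their second moments are constant. Thus

$$
|\mathbb E\psi(F)-\mathbb E\psi(JF)|\le C\big(M\,8^{k/2}+\sqrt k\big)n^{-1/2}.
$$

Now take any 1-Lipschitz function and convolve it with $\mathcal N(0,s^2I_q)$. This changes it by at most $s\sqrt q$, and gives a 1-Lipschitz function with $M\le2s^{-2}$. Choosing $s=2^{k/2}n^{-1/6}$ and applying Kantorovich–Rubinstein duality completes the proof. ∎

*Proof of Theorem 1(a).* Truncating at degree $k$ changes both $F$ and $JF$ by at most $\sqrt{\mathcal E(F)/k}$ in $L^2$. Apply Lemma 2 to the truncation, with $k=\lceil\frac16\log_2n\rceil$. ∎

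*Proof of Corollary 1.* Apply Theorem 1(a) to the statistic $(F,\Lambda f(\mathcal X))$. Test against the $\sqrt2$-Lipschitz functions $(s,z)\mapsto\psi(s)\ell(z/\Lambda)$ and $(s,z)\mapsto\ell(z/\Lambda)$. The numerators of the two posterior expectations then differ by at most

$$
\delta=C\sqrt{q\big(1+\Lambda^2\mathcal E(f(\mathcal X))\big)/\log n},
$$

and so do their denominators. Since $|\psi|\le1$, the ratios differ by at most $2\delta/Z$. ∎

### A.3 Transferring Lipschitz functions

Define the *excess* of a function by

$$
\mathrm{ex}(F)=\big\|(|\nabla F|-1)_+\big\|_2 .
$$

We show that $J$ nearly preserves the excess of a polynomial, and that a function with small excess is close to a 1-Lipschitz one.

**Lemma 3.** *If $F$ is a real polynomial statistic of degree at most $k$, with $k\ge1$ and $\|F\|_2\le1$, then*

$$
|\mathrm{ex}(F)^2-\mathrm{ex}(JF)^2|\le C^kn^{-1/6}.
$$

*Proof.* We first show that any two such statistics satisfy

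$$
\|J(F_1F_2)-JF_1\,JF_2\|_2\le C^kn^{-1/6}. \tag{5}
$$

By hypercontractivity, $(F_1,F_2,F_1F_2)$ has energy at most $C^k$. Lemma 2 gives a coupling of this vector, written $(X,Y,XY)$, with its image under $J$, written $(X',Y',Z')$, whose distance $\Delta$ has $\mathbb E\Delta\le C^kn^{-1/6}$.

Let $R=Z'-X'Y'$. Then $|R|\le\Delta(1+|X|+|Y'|)$, so the Cauchy–Schwarz inequality gives $\|R\|_{1/2}\le3\,\mathbb E\Delta$. The variable $R$ has the law of a Gaussian polynomial of degree at most $2k$, so $\|R\|_4\le3^k\|R\|_2$. Hölder's inequality $\|R\|_2\le\|R\|_{1/2}^{1/7}\|R\|_4^{6/7}$ now gives $\|R\|_2\le3^{6k}\|R\|_{1/2}$. This proves (5).

On both spaces, $|\nabla F|^2=F\,NF-\frac12N(F^2)$. Since $J$ commutes with $N$,

$$
J|\nabla F|^2-|\nabla JF|^2=\big[J(F\,NF)-JF\,JNF\big]-\tfrac12N\big[J(F^2)-(JF)^2\big].
$$

The operator $N$ has norm at most $2k$ on polynomials of degree at most $2k$. By (5), the right-hand side has $L^2$ norm at most $C^kn^{-1/6}$.

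The statistic $|\nabla F|^2$ has degree at most $2k$ and energy at most $C^k$. Applying Lemma 2 to it, we obtain

$$
\mathcal W_1\big(|\nabla F|^2,|\nabla JF|^2\big)\le C^kn^{-1/6}.
$$

The function $s\mapsto(\sqrt s-1)_+^2$ is 1-Lipschitz on $[0,\infty)$, and the claim follows. ∎

The next lemma is a Poincaré inequality in which Lipschitz functions take the place of constants. Its key estimate (6) is a Gaussian analogue of the transport density bounds of De Pascale et al. (2004).

**Lemma 4.** *Let $\mu=\mathcal N(0,\Sigma)$ on $\mathbb R^d$ with $0\prec\Sigma\preceq I$, and let $H$ be a polynomial. With all norms taken under $\mu$, there is a 1-Lipschitz function $u$ such that $\|H-u\|_2\le\mathrm{ex}(H)$.*

*Proof.* Fix a smooth convex $\beta\colon\mathbb R\to[0,\infty)$ which vanishes exactly on $(-\infty,1]$ and has $\beta''=1$ on $[2,\infty)$. For $\varepsilon>0$ let

$$
\Psi(z)=\tfrac\varepsilon2|z|^2+\varepsilon^{-1}\beta(|z|).
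$$

This function is smooth and uniformly convex, with bounded Hessian. Let $u_\varepsilon$ minimise

$$
\int\Psi(\nabla u)\,\mathrm d\mu+\tfrac12\|H-u\|_2^2
$$

over the Sobolev space $W^{1,2}(\mu)$. Put $v=\nabla\Psi(\nabla u_\varepsilon)\in L^2(\mu)$ and $r=\|H-u_\varepsilon\|_2$.

The Euler–Lagrange equation is $\delta v=H-u_\varepsilon$, where $\delta v=v\cdot\Sigma^{-1}x-\operatorname{div}v$ is the adjoint of the gradient. In particular, $\operatorname{div}\nabla\Psi(\nabla u_\varepsilon)\in L^2_{\rm loc}$. For a uniformly convex $\Psi$ with bounded Hessian, this implies $u_\varepsilon\in W^{2,2}_{\rm loc}$ (Evans, 2010, section 8.3.1).

Hence the Jacobian of $v$ is $Dv=AS$, where $A=\nabla^2\Psi(\nabla u_\varepsilon)$ is positive definite and $S=\nabla^2u_\varepsilon$ is symmetric. In the Frobenius norm, for some $a=a(\varepsilon)>0$,

$$
\operatorname{tr}[(Dv)^2]=|A^{1/2}SA^{1/2}|^2\ge a|Dv|^2 .
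$$

For a compactly supported $W^{1,2}$ vector field $w$, two integrations by parts give

$$
\|\delta w\|_2^2=\int\big(w^\top\Sigma^{-1}w+\operatorname{tr}[(Dw)^2]\big)\,\mathrm d\mu .
$$

Take $w=\zeta v$ for a smooth cutoff $0\le\zeta\le1$. Then $\delta w=\zeta\,\delta v-v\cdot\nabla\zeta$, and

$$
\operatorname{tr}[(Dw)^2]\ge a\zeta^2|Dv|^2-2\zeta|Dv||v||\nabla\zeta|\ge-a^{-1}|v|^2|\nabla\zeta|^2 .
$$

Let $\zeta\to1$ with $\nabla\zeta\to0$ uniformly. Since $\Sigma^{-1}\succeq I$, we obtain

$$
\|v\|_2\le\|\delta v\|_2=r. \tag{6}
$$

Write $v=\varepsilon\nabla u_\varepsilon+v_0$. The field $v_0$ is a nonnegative multiple of $\nabla u_\varepsilon$, vanishes where $|\nabla u_\varepsilon|\le1$, and satisfies $|v_0|\le|v|$. Testing the Euler–Lagrange equation against $H-u_\varepsilon$ and using (6),

$$
r^2=\int v\cdot(\nabla H-\nabla u_\varepsilon)\,\mathrm d\mu
\le\frac\varepsilon4\|\nabla H\|_2^2+\int|v_0|\,(|\nabla H|-1)_+\,\mathrm d\mu
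\le\frac\varepsilon4\|\nabla H\|_2^2+r\,\mathrm{ex}(H).
$$

Therefore $\limsup_{\varepsilon\to0}r\le\mathrm{ex}(H)$.

Comparison with the function $u=0$ gives $\int\beta(|\nabla u_\varepsilon|)\,\mathrm d\mu\le\varepsilon\|H\|_2^2/2$. As $\beta$ grows quadratically, the $u_\varepsilon$ stay bounded in $W^{1,2}(\mu)$ as $\varepsilon\to0$. By weak lower semicontinuity, any weak limit point $u$ has $\int\beta(|\nabla u|)\,\mathrm d\mu=0$ and $\|H-u\|_2\le\mathrm{ex}(H)$. The first property says that $|\nabla u|\le1$ almost everywhere. ∎

*Proof of Theorem 1(b).* Every member of either set is within distance one of a constant, so we may assume $n$ is large. Choose $k=\lfloor c_0\log n\rfloor$, with $c_0>0$ small enough that the bound in Lemma 3 is at most $n^{-1/12}$. Put $t=(\log k)/k$.

Let $F$ be either a member of $\mathrm{Lip}_n$, or a 1-Lipschitz function of finitely many coordinates of $\xi$. We may assume that $F$ is centred, so that $\|F\|_2^2\le\mathcal E(F)\le1$.

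By Mehler's formula, $e^{-tN}F$ is an average of compositions of $F$ with affine contractions. It is therefore 1-Lipschitz. Let $H$ be its truncation at degree $k$. The basis expansion gives

$$
\|F-e^{-tN}F\|_2^2\le t,\qquad
\|e^{-tN}F-H\|_2^2\le\mathcal E(e^{-tN}F-H)\le e^{-2tk}=k^{-2}.
$$

In particular, $\mathrm{ex}(H)\le1/k$.

Let $H'$ be the counterpart of $H$ on the other space, that is, $JH$ or $J^{-1}H$. The latter exists because $2k\le n$. By Lemma 3, $\mathrm{ex}(H')\le1/k+n^{-1/24}$.

In both cases $H'$ is a polynomial in finitely many independent Gaussians of variance at most one. Lemma 4 gives a 1-Lipschitz $u$ with $\|H'-u\|_2\le\mathrm{ex}(H')$. On $\mathbb R^p$ we average $u$ over $\mathfrak S$, which makes it a statistic and preserves both properties.

Since $J$ is an isometry, the Hausdorff distance is at most $\sqrt t+2/k+n^{-1/24}$, as required. ∎

*Proof of Theorem 1(c).* Let $b_1,\dots,b_n$ be the biases of a narrowest layer. Put $t=2\sqrt{\log n}$, $\rho=\mathbb P(b_1>t)\le n^{-2}$ and $g(b)=(b-t)_+$. Define

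$$
F=(n\rho)^{-1/2}\sum_{j=1}^n\big(g(b_j)-\mathbb Eg\big).
$$

Then $\mathcal E(F)=1$. The Gaussian tail asymptotics $\mathbb Eg\sim\rho/t$ and $\mathbb Eg^2\sim2\rho/t^2$ give

$$
\|F\|_2^2\sim2/t^2,\qquad\|F\|_1=O(n^{-1/2}).
$$

The expansion of $F$ involves only motifs with one vertex. So $JF$ is a linear function of $\xi$, with a coefficient vector of unit $\ell^2$ norm. It belongs to $\mathrm{Lip}_\infty$, and is Gaussian with variance $\|F\|_2^2$. Hence

$$
\mathcal W_1(F,JF)\ge\|JF\|_1-\|F\|_1\ge c/\sqrt{\log n}.
$$

For any $F'\in\mathrm{Lip}_n$, Hölder's inequality and Gaussian concentration give

$$
\langle F,F'\rangle\le\|F\|_1^{1/2}\|F\|_2^{1/2}\|F'-\mathbb EF'\|_4=O(n^{-1/4}).
$$

Therefore $\|JF-JF'\|_2^2\ge\|F\|_2^2-2\langle F,F'\rangle\ge c^2/\log n$. ∎

### A.4 The forward map

From here on, the layout is fixed and all widths tend to infinity.

**Lemma 5.** *(i) If $u$ is a continuous function of finitely many coordinates, with polynomial growth, then $J(u\circ T)\to u$ in $L^2(Q)$.*

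*(ii) Let $F_n$ be $\mathbb R^q$-valued statistics with $JF_n\to F$ in $L^2(Q)$. Then $(T,F_n)\Rightarrow(\xi,F)$ under the priors. Moreover, $J\psi(F_n)\to\psi(F)$ in $L^2(Q)$ for every Lipschitz $\psi$.*

*Proof.* For polynomials, (i) is Lemma 1(ii). For general $u$, choose a polynomial $w$ close to $u$ in $L^2(Q)$. Lemma 1(i) gives weak convergence of $T$ with bounded moments of all orders, so $\|(u-w)\circ T\|_2\to\|u-w\|_2$. Since $J$ is an isometry, (i) follows.

For (ii), choose a polynomial $w$ with $\|F-w\|_2<\varepsilon$. By (i),

$$
\|F_n-w\circ T\|_2\to\|F-w\|_2<\varepsilon .
$$

We also have $(T,w\circ T)\Rightarrow(\xi,w)$ by Lemma 1(i), and $J\psi(w\circ T)\to\psi(w)$ by part (i). Letting $\varepsilon\to0$ proves both claims. ∎

*Proof of Proposition 1.* The set $\{u:\|u\|_2^2+\mathcal E(u)\le B\}$ is closed in $L^2(Q)$. It lies within $\sqrt{B/k}$ of the polynomials of degree at most $k$, which form a finite-dimensional space. It is therefore compact. Since $J$ preserves norms and energies, a diagonal argument over the inputs gives the subsequence. For the converse, take $f_n(x)=\sum_\nu\langle\gamma(x),H_\nu\rangle\chi_\nu$. ∎

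*Proof of Theorem 2.* We show by induction on $l$ that the output of an FCN with $l-1$ hidden layers satisfies $Jf^l(x)\to\gamma^l(x)$. For $l=1$ all weights are scalars, $J$ is the identity, and there is nothing to prove.

Consider an FCN with $l$ hidden layers. Each preactivation $f^l_i(x)$ is the output of an FCN with $l-1$ hidden layers, whose top layer consists of $b_i^l$ and row $i$ of $W^l$. Let $\chi_{\nu,i}$ be the basis statistics of this smaller network, and expand

$$
\phi(f_i^l(x))=\sum_\nu a_{n,\nu}(x)\chi_{\nu,i},
$$

with $a_{n,\nu}=0$ when $O_\nu$ is empty. The coefficients do not depend on $i$. By the inductive hypothesis and Lemma 5(ii), they converge in $\ell^2$ to

$$
a_\nu(x)=\int\phi(\gamma^l(x))H_\nu\,\mathrm dQ .
$$

Since $\gamma^l$ involves only the coordinates in $\mathcal T^l$, we have $a_\nu=0$ unless $\nu$ is a multiset of members of $\mathcal T^l$.

For any shape $\nu$ of the smaller network, define $[\nu]$ as in Section 3. The map $\nu\mapsto[\nu]$ is injective, and $O_{[\nu]}$ consists of one copy of $O_\nu$ for each unit $i$. Thus $(d^l)^{-1/2}\sum_iW_i^{l+1}\chi_{\nu,i}=\chi_{[\nu]}$ exactly. Writing $\xi_b$ for the coordinate of the output bias,

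$$
Jf^{l+1}(x)=\sigma_b\xi_b+\sigma_w\sum_\nu a_{n,\nu}(x)H_{[\nu]}
\;\longrightarrow\;\sigma_b\xi_b+\sigma_w\sum_\nu a_\nu(x)H_{[\nu]}
$$

in $L^2(Q)$. If $a_\nu\ne0$, every component of $\nu$ becomes attached to the new unit. Then $[\nu]$ is a motif, and $H_{[\nu]}=\sqrt{1+|\nu|}\,\xi_{[\nu]}$. The limit is therefore $\gamma^{l+1}(x)$.

It remains to identify the kernels. Let $K^l$ and $\Theta^l$ be the two sums in the theorem, taken over $\mathcal T^l$. Then

$$
K^1(x,x')=\Theta^1(x,x')=\sigma_b^2+\sigma_w^2\,x\cdot x'/d^0 .
$$

The pair $(g,g')=(\gamma^l(x),\gamma^l(x'))$ is centred Gaussian with covariance given by $K^l$. By Parseval's identity,

$$
K^{l+1}(x,x')=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(g)\phi(g')].
$$

Inductively $\Theta^l(x,x)<\infty$, so $\phi(g)$ has finite energy, with gradient $\phi'(g)(\Phi_\tau(x))_{\tau\in\mathcal T^l}$. Since $\sum_\nu|\nu|a_\nu(x)a_\nu(x')=\mathbb E[\nabla\phi(g)\cdot\nabla\phi(g')]$, we obtain

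$$
\Theta^{l+1}(x,x')=K^{l+1}(x,x')+\sigma_w^2\,\mathbb E[\phi'(g)\phi'(g')]\,\Theta^l(x,x').
$$

These are the recursions which define the NNGP kernel and the neural tangent kernel. ∎

### A.5 The posterior

**Lemma 6.** *For every $\delta>0$ there are bounded, $Q$-centred, 1-Lipschitz functions $u_1,\dots,u_M$ of finitely many coordinates with the following property. For all large $n$, the set $\{u_i\circ T\}$ and the set of centred members of $\mathrm{Lip}_n$ are within Hausdorff distance $\delta$ in $L^2(P_n)$. Any finite collection of such functions may be included among the $u_i$.*

*Proof.* The centred members of $\mathrm{Lip}_\infty$ have norm and energy at most one, so they form a compact set. Functions of the stated kind are dense in it, by clipping and recentring. Choose a $\delta/2$-net consisting of such functions.

Centring is an orthogonal projection which commutes with $J$, so Theorem 1(b) also holds for the centred sets. Combining this with $J(u_i\circ T)\to u_i$, from Lemma 5(i), proves the claim. ∎

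*Proof of Theorem 3.* By Lemma 5(ii), $(T,f_n)\Rightarrow(\xi,\gamma)$ under the priors. In particular, $Z_n=\int\ell(f_n(\mathcal X))\,\mathrm dP_n\to Z>0$. We reweight as in Hron et al. (2020): for every bounded continuous $\psi$,

$$
\int\psi(T,f_n)\,\mathrm dP_{n,D}
=\frac1{Z_n}\int\psi(T,f_n)\,\ell(f_n(\mathcal X))\,\mathrm dP_n
\to\int\psi(\xi,\gamma)\,\mathrm dQ_D .
$$

This proves (a).

For large $n$, we have $\mathrm dP_{n,D}/\mathrm dP_n\le2\sup\ell/Z$. So (b) follows from Lemma 6.

For (c), write $\mathrm{KL}(P_{n,D}\,\|\,P_n)=Z_n^{-1}\int(\ell\log\ell)(f_n(\mathcal X))\,\mathrm dP_n-\log Z_n$. The function $\ell\log\ell$ is bounded and continuous, so the right-hand side converges to $\mathrm{KL}(Q_D\,\|\,Q)$. ∎

*Proof of Corollary 2.* Put $\lambda=2(\kappa+1)/\varepsilon$, and apply Lemma 6 with $\delta=e^{-4\lambda^2}/(2\lambda)$. Let $F\in\mathrm{Lip}_n$ be centred, and suppose that $\Delta=|F-u_i\circ T|$ has $\|\Delta\|_2\le\delta$.

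By Gaussian concentration, both $\int e^{4\lambda|F|}\,\mathrm dP_n$ and $\int e^{4\lambda|u_i|}\,\mathrm dQ$ are at most $2e^{8\lambda^2}$. Since $u_i$ is bounded and continuous, $\int e^{4\lambda|u_i\circ T|}\,\mathrm dP_n$ converges to the second of these integrals. The Cauchy–Schwarz inequality therefore gives $\|e^{\lambda\Delta}\|_2\le2e^{4\lambda^2}$ for large $n$, uniformly in $F$ and $i$.

Using $e^s\le1+se^s$ for $s\ge0$,

$$
\int e^{\lambda\Delta}\,\mathrm dP_n\le1+\lambda\|\Delta\|_2\|e^{\lambda\Delta}\|_2\le2 .
$$

The Donsker–Varadhan inequality now yields

$$
\int\Delta\,\mathrm dR\le\frac{\mathrm{KL}(R\,\|\,P_n)+\log2}{\lambda}\le\frac\varepsilon2,
$$

and likewise for $R'$. Hence $\int F\,\mathrm d(R-R')$ and $\int u_i\circ T\,\mathrm d(R-R')$ differ by at most $\varepsilon$.

By Lemma 6, every centred $F\in\mathrm{Lip}_n$ is matched in this way with some $u_i$, and every $u_i$ with some such $F$. Kantorovich–Rubinstein duality gives

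$$
\overline{\mathcal W}_1(R,R')=\sup_{F\in\mathrm{Lip}_n}\int F\,\mathrm d(R-R'),
$$

which proves the first claim.

For the second claim, take $R'=P_{n,D}$, whose KL divergence from the prior is bounded by Theorem 3(c).

If $R_n\circ T^{-1}\Rightarrow Q_D$, then by Theorem 3(a) the maximum over $i$ tends to zero for each $\varepsilon$. Hence $\overline{\mathcal W}_1(R_n,P_{n,D})\to0$.

Conversely, suppose this distance tends to zero. Let $u$ be any bounded, centred, 1-Lipschitz function of finitely many coordinates. Including $\pm u$ among the $u_i$, and letting $\varepsilon\to0$, shows that $\int u\circ T\,\mathrm d(R_n-P_{n,D})\to0$. Such functions determine weak convergence on $\mathbb R^{\mathcal G}$, so $R_n\circ T^{-1}\Rightarrow Q_D$. ∎
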